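\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\error}{\mathrm{error}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\cube}{\{\pm1\}^n}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\labelitemi}{$\circ$}

\begin{document}

\title{Learning stochastic decision trees faster and with optimal error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a faster and more accurate algorithm for learning {\sl stochastic decision trees} under adversarial noise. Its input is an $\eta$-corrupted set of uniform samples labeled by a tree of size $s$. For any $\gamma\in(0,1]$, it finds in time $n^{O(\log(s/\eps)\log^3(1/\eps)/\gamma)}$ a hypothesis whose error exceeds the Bayes optimal error by at most $(1+\gamma)\frac{2\eta}{1+2\eta}+\eps$. A further $s^{O(1/\eps^2)}$ time turns the hypothesis into a decision tree.

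The previous best algorithm, due to Blanc, Lange, and Tan, has excess error $2\eta+\eps$ and takes time $n^{O(\log(s/\eps)/\eps^2)}$. For the same guarantee, we reduce the $1/\eps^2$ in the exponent of $n$ to $\widetilde O(1/\sqrt\eps)$. With an unrestricted hypothesis, we reach $2.01\eta+\eps$ in time quasipolynomial in $n$, $s$, and $1/\eps$. We also show that the term $\frac{2\eta}{1+2\eta}$ and the tree size $s^{\Theta(1/\eps^2)}$ are optimal, and that statistical query algorithms need a power of $1/\gamma$ in the exponent.
\end{abstract}

\section{Introduction}

A {\sl stochastic decision tree} is a decision tree in which an internal node may either query a variable or toss a biased coin. Such trees are a basic example of the probabilistic concepts of Kearns and Schapire~\cite{KS94}. The label is not determined by the input, so even the best classifier makes mistakes, and a learner is judged by how far its error exceeds the Bayes optimal error $\opt$. With adversarial noise there are two sources of unpredictable labels, the coins and the adversary. A good learner should pay extra only for the second.

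Blanc, Lange, and Tan~\cite{BLT21} gave the first non-trivial learner whose excess error is linear in the noise rate $\eta$. Under the uniform distribution, it learns a size-$s$ stochastic decision tree to error
\[
\opt+2\eta+\eps\qquad\text{in time}\qquad n^{O(\log(s/\eps)/\eps^2)},
\]
and it outputs a decision tree. To our knowledge this result has not been improved. Meanwhile, robust learning of {\sl deterministic} concepts has advanced considerably~\cite{KSTV25,Bla26,KSTV26}. In particular, deterministic decision trees can now be learned to the optimal error $\eta+\eps$ in time $n^{O(\log(s/\eps))}$~\cite{KSTV26}. The contrast raises two questions about the stochastic case:
\begin{itemize}
\item Does excess error $O(\eta)+\eps$ require time exponential in a power of $1/\eps$?
\item What is the least excess error that can be achieved?
\end{itemize}
We answer both.

\subsection{Our results}

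Inputs are uniform over $\cube$, labels are $\pm1$, and the size of a tree is its number of leaves. Throughout, $n,s\ge2$, $\eps\in(0,\frac12)$, and $\eta\in[0,1)$. The noise model is that of~\cite{BLT21}.

\begin{definition}[$\eta$-corrupted samples; nasty noise~\cite{BEK02}]
Draw $m$ independent pairs $(x,\bT(x))$ with $x$ uniform. An adversary inspects them all and replaces at most $\eta m$ of them by arbitrary labeled points. The result is an {\sl $\eta$-corrupted sample} of $\bT$.
\end{definition}

Our bounds involve a tradeoff parameter $\gamma\in(0,1]$ and the exponent
\[
\kappa:=\frac{\log(s/\eps)\,\log^3(1/\eps)}{\gamma}.
\]
The first result estimates the whole {\sl mean function} $\mu_{\bT}(x):=\E[\bT(x)]$. Flipping an $\eta$ fraction of the labels can move this function by $2\eta$ in $L_1$, and we lose only a factor of $1+\gamma$ over that.

\begin{theorem}[Estimating the mean function]\label{thm:mean}
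There is an algorithm that takes an $\eta$-corrupted sample of $n^{O(\kappa)}$ points from a size-$s$ stochastic decision tree $\bT$, runs in time $n^{O(\kappa)}$, and with high probability outputs a polynomial $g$ with
\[
\E\,|g(x)-\mu_{\bT}(x)|\le(1+\gamma)\,2\eta+\eps .
\]
\end{theorem}

From this we obtain our main result.

\begin{theorem}[Main result]\label{thm:main}
Let $n\ge2\log(1/\eps)+C$, where $C$ is an absolute constant. There is an algorithm that takes $\eta$ and an $\eta$-corrupted sample of $n^{O(\kappa)}$ points from a size-$s$ stochastic decision tree $\bT$, runs in time
\[
n^{O(\kappa)}+s^{O(1/\eps^2)},
\]
and with high probability outputs a deterministic decision tree $H$ of size $s^{O(1/\eps^2)}$ with
\[
\Pr[H(x)\ne\bT(x)]\le\opt+(1+\gamma)\frac{2\eta}{1+2\eta}+\eps .
\]
If the output may be an arbitrary randomized hypothesis, the same error is achieved in time $n^{O(\kappa)}$, for every $n$.
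\end{theorem}

Three choices of $\gamma$ are of particular interest.
\begin{itemize}
\item With $\gamma=\sqrt\eps$ we recover the error $\opt+2\eta+\eps$ of~\cite{BLT21} after rescaling $\eps$, because
\[
(1+\gamma)\frac{2\eta}{1+2\eta}-2\eta=\frac{2\eta(\gamma-2\eta)}{1+2\eta}\le\frac{\gamma^2}{4}.
\]
The factor $1/\eps^2$ in the exponent of $n$ becomes $\log^3(1/\eps)/\sqrt\eps$.
\item With $\gamma=\eps$ we get the smaller error $\opt+\frac{2\eta}{1+2\eta}+\eps$, again after rescaling. The exponent is still smaller than that of~\cite{BLT21}.
\item With $\gamma=0.005$ and an unrestricted hypothesis, we get $\opt+2.01\eta+\eps$ in time quasipolynomial in all parameters. For $s,1/\eps=\poly(n)$ the time is $n^{O(\log^4n)}$, whereas the earlier bound is $2^{\poly(n)}$.
\end{itemize}

The assumption on $n$ costs nothing in the comparison with~\cite{BLT21}. If it fails, the cube has $O(1/\eps^2)$ points. A majority vote at each point then minimizes empirical error over all functions, which gives $\opt+2\eta+\eps$ in time $\poly(1/\eps)$.

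In~\cite{BLT21} the term $2\eta$ is called information-theoretically minimal, following~\cite{BEK02}. As Blanc~\cite{Bla26} points out, that lower bound needs a deterministic hypothesis and a single input of large probability. It therefore does not conflict with Theorem~\ref{thm:main}. Our last result gives the limits that do apply.

\begin{theorem}[Lower bounds; see Section~\ref{sec:lower} for parameter ranges]\label{thm:lower}
The following hold even if only labels are corrupted.
\begin{itemize}
\item For large $n$, no learner can guarantee error $\opt+\frac{2\eta}{1+2\eta}-\eps$.
\item A tree hypothesis with error $\opt+\eps$ may need size $s^{\Omega(1/\eps^2)}$.
\item Statistical query algorithms need complexity $n^{\Omega((\log s)/\gamma)}$ for the guarantee of Theorem~\ref{thm:mean}. They need $n^{\Omega((\log s)/\gamma^{2/3})}$ for that of Theorem~\ref{thm:main}, and $n^{\Omega((\log s)/\eps^{1/4})}$ for error $\opt+2\eta+\eps$.
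\end{itemize}
\end{theorem}

Thus, for statistical query algorithms, the exponent in Theorem~\ref{thm:mean} is tight up to powers of $\log(1/\eps)$, and the constant $2.01$ above cannot be replaced by $2$. For classification we leave open the gap between $\gamma^{-2/3}$ and $\gamma^{-1}$, and the gap between $\eps^{-1/4}$ and $\eps^{-1/2}$.

\subsubsection{Summary and comparison with existing algorithms}

Chen and Moitra~\cite{CM19} learn stochastic decision trees without noise. The low-degree algorithm~\cite{LMN93} and $L_1$ polynomial regression~\cite{KKMS08} were shown in~\cite{BLT21} to tolerate nasty noise, with excess errors $O(\sqrt\eta)+\eps$ and $\opt+2\eta+\eps$ respectively. The nasty-noise learners of~\cite{KSTV25,Bla26,KSTV26} assume a deterministic target. One can apply them by regarding the coins as further corruption, but the resulting bound on the excess error then contains a multiple of $\opt$. Table~\ref{tab:compare} lists the bounds for stochastic targets.

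\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Running time & Error & Outputs a tree\\ \hline\hline
\cite{CM19} & $O_s(1)\cdot n^{O(\log s)}\cdot\poly(1/\eps)$ & $\opt+\eps$, for $\eta=0$ & no\\ \hline
\cite{LMN93,BLT21} & $n^{O(d)}$ & $\opt+O(\sqrt\eta)+\eps$ & no\\ \hline
\cite{KKMS08,BLT21} & $n^{O(d)}$ & $2\,\opt+2\eta+\eps$ & no\\ \hline
\cite{BLT21} & $n^{O(d/\eps^2)}$ & $\opt+2\eta+\eps$ & yes\\ \hline\hline
{\bf This work} & $n^{O(d\log^3(1/\eps))}$ & $\opt+2.01\eta+\eps$ & no\\ \hline
{\bf This work} & $n^{d\cdot\widetilde O(1/\sqrt\eps)}+s^{O(1/\eps^2)}$ & $\opt+2\eta+\eps$ & yes\\ \hline
{\bf This work} & $n^{d\cdot\widetilde O(1/\eps)}+s^{O(1/\eps^2)}$ & $\opt+\frac{2\eta}{1+2\eta}+\eps$ & yes\\ \hline
\end{tabular}
\caption{Algorithms for size-$s$ stochastic decision trees. Here $d=\log(s/\eps)$.}
\label{tab:compare}
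\end{table}

\subsection{Our techniques}

The algorithm of~\cite{BLT21} searches over trees of depth $O(\log(s/\eps)/\eps^2)$. We instead repair the low-degree algorithm. That algorithm loses $\sqrt\eta$ because projecting onto low degrees can inflate the $L_1$ norm of the corruption. The repair has two parts.

\begin{itemize}
\item {\sl Replacing the projection.} The noise operator suppresses high degrees and never increases $L_1$ norms, but it distorts the target. We undo the distortion by extrapolating from several positive noise levels back to zero, with coefficients of total absolute value at most $1+\gamma$. Chebyshev extrapolation in the noise parameter is a known tool on the cube; see Eskenazis and Ivanisvili~\cite{EI20}. Extrapolating only approximately keeps our exponent linear in $\log s$. This part alone handles label noise.

\item {\sl Controlling corrupted inputs.} The algorithm can only apply a low-degree truncation of the noise operator, and the adversary can place points where the truncation is inaccurate. Our main structural lemma says that a smoothed $[0,1]$-valued function is $\alpha$-close in $L_1$ to a polynomial that is nonnegative {\sl everywhere}, with degree only polylogarithmic in $1/\alpha$. Combined with the polynomial filter of Klivans, Stavropoulos, Tian, and Vasilyan~\cite{KSTV25}, it shows that a corrupted point costs no more on average than a flipped label.
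\end{itemize}

Nonnegative approximators were recently constructed by Lee, Mehrotra, and Zampetakis~\cite{LMZ26} for sets of bounded Gaussian surface area, with degree polynomial in $1/\alpha$. Our use of squares, which lets $L_2$ estimates certify pointwise bounds, draws on~\cite{KSTV25} and on Diakonikolas and Kane~\cite{DK26}. The new step is an iteration that peels off squares and makes the remainder decay geometrically.

To finish, we round the estimate to a randomized classifier and convert that classifier to a tree. Randomized hypotheses were used to reduce robust error for deterministic targets in~\cite{CDFSS99,Bla26}. The conversion uses the regularity lemma of Trevisan, Tulsiani, and Vadhan~\cite{TTV09}, and only ever searches over trees of depth $O(\log(s/\eps))$.

\subsection{Preliminaries}

Inner products and norms are taken under the uniform distribution, and $\log$ is base $2$. We write $u_+=\max(u,0)$ and $u_-=\max(-u,0)$. We set $\sign(0)=1$, and $\clip(u)$ is the point of $[-1,1]$ nearest to $u$.

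Let $\chi_A(x)=\prod_{i\in A}x_i$. Let $\mathcal P_D$ be the span of the $\chi_A$ with $|A|\le D$, and let $\Pi_D$ be the orthogonal projection onto it. For $t\ge0$, the {\sl noise operator} is defined by $P_t\chi_A=e^{-t|A|}\chi_A$. Equivalently, $P_tb(x)=\E[b(x')]$, where $x'$ is obtained from $x$ by flipping each bit independently with probability $(1-e^{-t})/2$. Thus $P_tP_{t'}=P_{t+t'}$. Each $P_t$ is self-adjoint, preserves nonnegativity and means, and does not increase degree or any $L_p$ norm. By Parseval,
\begin{equation}\label{eq:tail}
\|P_tb-\Pi_DP_tb\|_2\le e^{-t(D+1)}\|b\|_2 .
\end{equation}

We identify a randomized hypothesis with its mean function $h:\cube\to[-1,1]$. If the target has mean function $f$, then $\error(h)=\frac12(1-\ip fh)$. Hence
\begin{equation}\label{eq:excess}
\error(h)-\opt=\tfrac12\big(\|f\|_1-\ip fh\big).
\end{equation}
Let $\mathcal T_{s,d}$ be the set of deterministic decision trees (DTs) of size at most $s$ and depth at most $d$. We always assume that no variable is queried twice on a path.

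\begin{fact}[Stochastic DTs are nearly mixtures of shallow DTs]\label{fact:mix}
Let $f$ be the mean function of a size-$s$ stochastic DT, let $\alpha\in(0,\frac12)$, and let $d=\lceil\log(s/\alpha)\rceil$. Some $f^\circ$ in the convex hull of $\mathcal T_{s,d}$ has $\|f-f^\circ\|_1\le2\alpha$. In particular, $f^\circ\in\mathcal P_d$ and $|f^\circ|\le1$.
\end{fact}

\begin{proof}
Tossing all coins in advance writes $f$ as a mixture of deterministic DTs of size at most $s$. Cutting such a tree at depth $d$ changes it on at most an $s2^{-d}\le\alpha$ fraction of inputs.
\end{proof}

If $\|f-g\|_1\le\Delta$, then $\sign(g)$ has excess error at most $\Delta$. One does better by hedging where $|g|$ is small.

\begin{lemma}[From $L_1$ error to classification error]\label{lem:round}
Let $f,g:\cube\to[-1,1]$ satisfy $\|f-g\|_1\le\Delta$. Define
\[
h=\sign(g)\cdot(1-2v),\qquad\text{where}\qquad v=\frac{(2\Delta-|g|)_+}{(1+\Delta)^2}\in[0,\tfrac12].
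\]
Then, for a target with mean function $f$, we have $\error(h)\le\opt+\frac{\Delta}{1+\Delta}$.
\end{lemma}

\begin{proof}
We claim that at every point,
\begin{equation}\label{eq:pointwise}
(1+\Delta)^2\cdot\tfrac12(|f|-fh)-|f-g|\le\Delta^2 .
\end{equation}
By symmetry assume $g\ge0$, and put $u=(2\Delta-g)_+$. The quantity $\frac12(|f|-fh)$ is $fv$ for $f\ge0$ and $|f|(1-v)$ for $f<0$. So the left side of~\eqref{eq:pointwise} is piecewise linear in $f$, and it suffices to check $f=-1,\,0,\,g,\,1$. Its values there are
\[
\Delta^2+(2\Delta-g)-u,\qquad -g,\qquad g(2\Delta-g)_+,\qquad u+g-1 .
\]
The first three are at most $\Delta^2$, and the last is at most $\max(0,2\Delta-1)\le\Delta^2$. Averaging~\eqref{eq:pointwise} and using~\eqref{eq:excess} bounds the excess error by $(\Delta+\Delta^2)/(1+\Delta)^2=\Delta/(1+\Delta)$.
\end{proof}

\section{Approximation with the noise operator}

\subsection{Approximating smoothed functions with nonnegative polynomials}

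For $t>0$ and $\alpha\in(0,\frac12)$, put
\[
J=\lceil2\log(2/\alpha)\rceil,\qquad D(t,\alpha)=\left\lceil\frac{2J\ln(4J/\alpha)}{t}\right\rceil .
\]

\begin{lemma}[Nonnegative approximation]\label{lem:nonneg}
For every $b:\cube\to[0,1]$ there is a polynomial $r$ of degree at most $D(t,\alpha)$ such that $r\ge0$ on $\cube$ and $\|P_tb-r\|_1\le\alpha$.
\end{lemma}

\begin{proof}
Let $\tau=t/J$ and $b_0=b$. For $j=1,\dots,J$ define
\[
\phi_j=P_\tau\sqrt{b_{j-1}},\qquad b_j=P_\tau b_{j-1}-\phi_j^2 .
\]
Fix $x$, and let $Z,Z'$ be the values of $\sqrt{b_{j-1}}$ at two independent noisy copies of $x$, at noise level $\tau$. Then $b_j(x)=\mathrm{Var}(Z)=\frac12\E(Z-Z')^2$. By induction $0\le b_j\le1$, so the recursion is well defined. As $Z,Z'\ge0$, we have $|Z-Z'|\le\max(Z,Z')$, and so
\[
b_j(x)^2\le\tfrac14\E(Z-Z')^4\le\tfrac14\E[Z^4+Z'^4]=\tfrac12P_\tau(b_{j-1}^2)(x).
\]
Averaging over $x$ gives $\|b_j\|_2^2\le\frac12\|b_{j-1}\|_2^2$. Therefore $\|b_J\|_1\le2^{-J/2}\le\alpha/2$. Unrolling the identity $P_\tau b_{j-1}=\phi_j^2+b_j$ gives
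\[
P_tb=\sum_{j=1}^JP_{(J-j)\tau}(\phi_j^2)+b_J .
\]

Now let $D_0=\lfloor\ln(4J/\alpha)/\tau\rfloor$ and $\psi_j=\Pi_{D_0}\phi_j$. By~\eqref{eq:tail}, $\|\phi_j-\psi_j\|_2\le\alpha/(4J)$. Since $\|\psi_j\|_2\le\|\phi_j\|_2\le1$, Cauchy--Schwarz gives $\|\phi_j^2-\psi_j^2\|_1\le\alpha/(2J)$. Set
\[
r=\sum_{j=1}^JP_{(J-j)\tau}(\psi_j^2).
\]
This polynomial is nonnegative and has degree at most $2D_0\le D(t,\alpha)$. Its $L_1$ distance from $P_tb$ is at most $J\cdot\frac{\alpha}{2J}+\frac\alpha2=\alpha$.
\end{proof}

\subsection{Approximating stochastic DTs with their smoothings}

\begin{lemma}[Extrapolating to zero noise]\label{lem:extra}
Let $\alpha\in(0,\frac12)$ and $\gamma\in(0,1]$, and put
\[
d=\lceil\log(s/\alpha)\rceil,\qquad K=\lceil\log(1/\alpha)\rceil,\qquad t^\star=\frac{\gamma}{48dK}.
\]
There are explicit $t_0,\dots,t_K\ge t^\star$ and reals $c_0,\dots,c_K$ with $\sum_j|c_j|\le1+\gamma$ such that $V=\sum_jc_jP_{t_j}$ satisfies $\|Vf-f\|_1\le7\alpha$ whenever $f$ is the mean function of a size-$s$ stochastic DT.
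\end{lemma}

\begin{proof}
Let $L=K/(12d)$, so that $t^\star=\gamma L/(4K^2)\le L$. Define
\[
t_j=t^\star+\frac L2\Big(1-\cos\frac{j\pi}K\Big),\qquad c_j=\prod_{i\ne j}\frac{t_i}{t_i-t_j}.
\]
By Lagrange interpolation, $\sum_jc_jQ(t_j)=Q(0)$ for every univariate polynomial $Q$ of degree at most $K$. The nodes increase with $j$, so $c_j$ has sign $(-1)^j$.

Take $Q(t)=C_K(1-2(t-t^\star)/L)$, where $C_K$ is the degree-$K$ Chebyshev polynomial. Then $Q(t_j)=(-1)^j$. Since $C_K$ increases on $[1,\infty)$,
\[
\sum_j|c_j|=Q(0)=C_K\Big(1+\frac{\gamma}{2K^2}\Big)\le C_K\Big(\cosh\frac{\sqrt\gamma}{K}\Big)=\cosh\sqrt\gamma\le1+\gamma .
\]

Next, for $0\le k\le d$, apply the Lagrange remainder formula to $t\mapsto e^{-kt}$ at $t=0$. As $kt_j\le2dL=K/6$,
\[
\Big|1-\sum_jc_je^{-kt_j}\Big|\le\frac{k^{K+1}\prod_jt_j}{(K+1)!}\le\Big(\frac e6\Big)^{K+1}\le\alpha .
\]
By Parseval, the function $f^\circ$ of Fact~\ref{fact:mix} has $\|Vf^\circ-f^\circ\|_2\le\alpha$. Hence
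\[
\|Vf-f\|_1\le\|V(f-f^\circ)\|_1+\|Vf^\circ-f^\circ\|_1+\|f^\circ-f\|_1\le4\alpha+\alpha+2\alpha.\qedhere
\]
\end{proof}

\section{A filtering algorithm for estimating smoothed mean functions}

In this section the target is an arbitrary stochastic function, with mean function $f$. Fix $t^\star>0$ and $\alpha\in(0,\frac12)$. Let $D=D(t^\star,\alpha)$ and $N=\dim\mathcal P_D\le(n+1)^D$.

Write $(x_i^\circ,y_i^\circ)_{i\in[m]}$ for the clean sample and $(x_i,y_i)_{i\in[m]}$ for the corrupted one. They agree outside a set $B\subseteq[m]$ with $|B|\le\eta m$. The algorithm draws its own uniform reference points $\xi_1,\dots,\xi_m$. Put
\[
\|p\|_{\rm ref}=\frac1m\sum_i|p(\xi_i)|,\qquad \|p\|_{\rm cln}=\frac1m\sum_i|p(x_i^\circ)|,\qquad \Lambda^\circ(p)=\frac1m\sum_iy_i^\circ\,p(x_i^\circ).
\]

\begin{lemma}[Generalization]\label{lem:gen}
Let $\delta\in(0,\frac12)$. If $m\ge\poly(N,1/\alpha)\cdot\log(1/\delta)$, then with probability at least $1-\delta$, every $p\in\mathcal P_D$ satisfies
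\begin{equation}\label{eq:good}
\|p\|_{\rm ref},\ \|p\|_{\rm cln}\in\big[\tfrac12\|p\|_1,\tfrac32\|p\|_1\big]\qquad\text{and}\qquad|\Lambda^\circ(p)-\ip fp|\le\alpha\|p\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
By scaling assume $\|p\|_1=1$, so all Fourier coefficients of $p$ lie in $[-1,1]$. By Hoeffding's inequality, with probability $1-\delta/2$ we have $|\Lambda^\circ(\chi_A)-\ip f{\chi_A}|\le\alpha/N$ for all $|A|\le D$. This gives the second claim.

For the first, round the coefficients of $p$ to multiples of $1/(8N)$. This changes $p$ by at most $1/8$ at each point. There are at most $(16N+1)^N$ rounded polynomials, each bounded by $N$. By Hoeffding's inequality and a union bound, with probability $1-\delta/2$ both empirical norms of each of them are within $1/4$ of its $L_1$ norm. The total deviation for $p$ is at most $\frac18+\frac14+\frac18=\frac12$.
\end{proof}

Given weights $w\in[0,1]^m$, define
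\[
\Lambda_\pm(p)=\frac1m\sum_{i:\,y_i=\pm1}w_i\,p(x_i),\qquad\Lambda=\Lambda_+-\Lambda_- .
\]
The procedure in Figure~\ref{fig:filter} chooses the weights. It is a soft-weight form of the filter of~\cite{KSTV25}, with a separate test for each label; label-dependent tests also appear in~\cite{KSTV26}. We include its short analysis for completeness.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\linewidth}
\textsc{Filter}:

\smallskip
\textbf{Input:} The corrupted sample, the reference points, and a degree $D$.

\textbf{Output:} Weights $w\in[0,1]^m$.
\begin{enumerate}
\item Set $w_i=1$ for all $i$.
\item While some $p\in\mathcal P_D$ has $\|p\|_{\rm ref}\le1$ and $\max(\Lambda_+(p),\Lambda_-(p))>6$:
\begin{itemize}
\item let $M=\max\{|p(x_i)|:w_i>0\}$;
\item multiply each positive $w_i$ by $1-|p(x_i)|/M$.
\end{itemize}
\item Return $w$.
\end{enumerate}
\end{minipage}}
\caption{Downweighting points at which a polynomial of small norm is large.}
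\label{fig:filter}
\end{figure}

\begin{lemma}[Correctness and efficiency of \textsc{Filter}]\label{lem:filter}
Suppose~\eqref{eq:good} holds. Then \textsc{Filter} runs in time $\poly(N,m)$, and its output satisfies
\begin{enumerate}
\item $|\Lambda_+(p)|,\,|\Lambda_-(p)|\le9\|p\|_1$ for all $p\in\mathcal P_D$;
\item $\sum_{i\in B}w_i+\sum_{i\notin B}(1-w_i)\le\eta m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each iteration sets a new weight to zero, so there are at most $m$ iterations. The test in Step 2 consists of two linear programs. Their feasible region is bounded by~\eqref{eq:good} and does not depend on $w$. Taking vertex solutions therefore keeps all bit lengths polynomial.

The stopping condition, applied to multiples of $\pm p$, gives $|\Lambda_\pm(p)|\le6\|p\|_{\rm ref}\le9\|p\|_1$. This is the first claim.

The second claim holds initially. In an iteration we have $\|p\|_1\le2$, so
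\[
\sum_{i\notin B}w_i|p(x_i)|\le m\|p\|_{\rm cln}\le3m,\qquad\text{whereas}\qquad\sum_{i\in[m]}w_i|p(x_i)|>6m .
\]
Point $i$ loses weight $w_i|p(x_i)|/M$. Thus $B$ loses more weight than its complement, and the claim is preserved.
\end{proof}

We now show that the weighted Fourier coefficients recover $P_tf$ to within essentially $2\eta$, as they would if only labels were corrupted.

\begin{lemma}[Robust estimation of $P_tf$]\label{lem:smooth}
Suppose~\eqref{eq:good} holds, and let $w$ be the output of \textsc{Filter}. For every $t\ge t^\star$, the polynomial
\[
g_t=\sum_{|A|\le D}e^{-t|A|}\Lambda(\chi_A)\,\chi_A
\]
satisfies $\|g_t-P_tf\|_1\le2\eta+100\alpha$.
\end{lemma}

\begin{proof}
Let $\sigma=\sign(g_t-P_tf)$. Then
\[
\|g_t-P_tf\|_1=\ip{g_t}\sigma-\ip{P_tf}\sigma=\Lambda(\Pi_DP_t\sigma)-\ip f{P_t\sigma}.
\]
Apply Lemma~\ref{lem:nonneg} to $(1+\sigma)/2$ and $(1-\sigma)/2$. As $D(t,\alpha)\le D$, this yields nonnegative $r_1,r_2\in\mathcal P_D$. Put $q=r_1-r_2$ and $v=r_1+r_2-1$. Then
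\[
|q|\le1+v\ \text{ everywhere},\qquad\|v\|_1\le2\alpha,\qquad\|q-P_t\sigma\|_1\le2\alpha .
\]
These polynomials depend on the sample. This is harmless, since~\eqref{eq:good} and Lemma~\ref{lem:filter} cover all of $\mathcal P_D$.

By~\eqref{eq:tail} and the choice of $D$, we have $\|q-\Pi_DP_t\sigma\|_1\le3\alpha$. Lemma~\ref{lem:filter} then gives $\Lambda(\Pi_DP_t\sigma)\le\Lambda(q)+54\alpha$. Since $|f|\le1$ and $\|q\|_1\le2$, we also have $\ip f{P_t\sigma}\ge\ip fq-2\alpha\ge\Lambda^\circ(q)-4\alpha$ by~\eqref{eq:good}. Therefore
\begin{equation}\label{eq:reduce}
\|g_t-P_tf\|_1\le\Lambda(q)-\Lambda^\circ(q)+58\alpha .
\end{equation}

Let $w_i^\circ=w_i$ for $i\notin B$, and $w_i^\circ=0$ for $i\in B$. Using $|q|\le1+v$,
\begin{align*}
\Lambda(q)-\Lambda^\circ(q)
&=\frac1m\sum_{i\in B}w_iy_i\,q(x_i)-\frac1m\sum_{i\in[m]}(1-w_i^\circ)y_i^\circ\,q(x_i^\circ)\\
&\le\frac1m\sum_{i\in B}w_i\big(1+v(x_i)\big)+\frac1m\sum_{i\in[m]}(1-w_i^\circ)\big(1+v(x_i^\circ)\big).
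\end{align*}
By Lemma~\ref{lem:filter}, the terms not involving $v$ sum to at most $\eta+|B|/m\le2\eta$. The terms involving $v$ sum to
\[
\Lambda_+(v)+\Lambda_-(v)+\frac1m\sum_{i\in[m]}(1-2w_i^\circ)\,v(x_i^\circ)\le18\|v\|_1+\|v\|_{\rm cln}\le39\alpha .
\]
Substituting into~\eqref{eq:reduce} gives the bound $2\eta+97\alpha$.
\end{proof}

\section{Learning stochastic DTs: proofs of Theorems~\ref{thm:mean} and~\ref{thm:main}}

We prove both theorems with success probability $1-\delta$, for any $\delta\in(0,\frac12)$. The bounds on sample size, time, and tree size are then multiplied by $\poly(\log(1/\delta))$. The assumption on $n$ in Theorem~\ref{thm:main} becomes $2^n\ge C'\log(1/\delta)/\eps^2$ for an absolute constant $C'$. Write $f=\mu_{\bT}$.

\subsection{Proof of Theorem~\ref{thm:mean}}

Let $\alpha=\eps/250$. Take $t^\star$, $t_j$, $c_j$, and $V$ from Lemma~\ref{lem:extra}, and let
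\[
D=D(t^\star,\alpha)=O\big(\log^2(1/\alpha)\cdot dK/\gamma\big)=O(\kappa).
\]
Choose $m=n^{O(\kappa)}\log(1/\delta)$ as in Lemma~\ref{lem:gen}. The algorithm runs \textsc{Filter} and outputs $g=\sum_jc_jg_{t_j}$. With probability at least $1-\delta$ the event~\eqref{eq:good} holds. In that case Lemmas~\ref{lem:smooth} and~\ref{lem:extra} give
\[
\|g-f\|_1\le\sum_j|c_j|\,\|g_{t_j}-P_{t_j}f\|_1+\|Vf-f\|_1\le(1+\gamma)\,2\eta+207\alpha .
\]
Computing each coefficient of $g$ to within $\alpha/N$ adds at most $\alpha$ to the error. The running time is $\poly(N,m)=n^{O(\kappa)}\cdot\poly(\log(1/\delta))$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We first show that any hypothesis can be converted to a tree without further access to the target. The proof runs the boosting argument of~\cite{TTV09}, using the dynamic program of Mehta and Raghavan~\cite{MR02} to find each update. It then stacks the trees, as in~\cite{BLT21}, and rounds randomly, as in~\cite{Bla26}.

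\begin{lemma}[Converting a hypothesis to a tree]\label{lem:tree}
Let $\alpha,\delta\in(0,\frac12)$ and $2^n\ge2\ln(2/\delta)/\alpha^2$. Given query access to $h:\cube\to[-1,1]$, one can construct a deterministic DT $H$ of size at most $s^{1/\alpha^2}+O(\log(1/\delta)/\alpha^2)$ in time
\[
\big(n^{O(\log(s/\alpha))}+s^{O(1/\alpha^2)}\big)\cdot\poly(\log(1/\delta)).
\]
For each size-$s$ stochastic DT target, $\error(H)\le\error(h)+4\alpha$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $d=\lceil\log(s/\alpha)\rceil$, and start with $G=0$. In each round, draw fresh uniform points and find the $T\in\mathcal T_{s,d}$ that maximizes the empirical mean of $(h-G)\,T$. Stop if this maximum is at most $2\alpha$. Otherwise replace $G$ by $\clip(G+\alpha T)$.

The maximizer is found by dynamic programming. A state is a restriction of at most $d$ variables together with a size budget of at most $s$. Its optimal tree is either a constant or, if fewer than $d$ variables are fixed, a query followed by optimal trees for the two extended restrictions under some split of the budget. There are $n^{O(d)}$ states.

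Since $|\mathcal T_{s,d}|\le(n+2)^{2s}$, it suffices to draw $O((s\log n+\log\frac1{\alpha\delta})/\alpha^2)$ points per round. Then, with probability $1-\delta/2$, all empirical means in the first $\lfloor1/\alpha^2\rfloor+1$ rounds are accurate to within $\alpha$. Assume this. Each update has $\ip{h-G}T\ge\alpha$, and hence
\[
\|h-\clip(G+\alpha T)\|_2^2\le\|h-G-\alpha T\|_2^2\le\|h-G\|_2^2-\alpha^2 .
\]
So there are at most $1/\alpha^2$ updates. At the end, $\ip{h-G}T\le3\alpha$ for all $T\in\mathcal T_{s,d}$. By Fact~\ref{fact:mix},
\[
\ip{h-G}f\le\ip{h-G}{f^\circ}+2\|f-f^\circ\|_1\le7\alpha .
\]

Stack the trees used in the updates, skipping repeated queries. The result has at most $s^{1/\alpha^2}$ leaves, and $G$ is constant on each. Let $r=\lceil\log(2\ln(2/\delta)/\alpha^2)\rceil\le n$. Extend each leaf of depth less than $r$ to depth $r$ by querying unused variables. This adds at most $2^r$ leaves.

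To obtain $H$, label each leaf by an independent random sign whose mean is the value of $G$ there. Then $\ip Hf$ has mean $\ip Gf$ and is a sum of independent terms, one per leaf. Each term is bounded in absolute value by the measure of its leaf, which is at most $2^{-r}$. By Hoeffding's inequality, $\ip Hf\ge\ip Gf-\alpha$ except with probability $\exp(-\alpha^22^r/2)\le\delta/2$. Thus $\ip{h-H}f\le8\alpha$, and~\eqref{eq:excess} completes the proof.
\end{proof}

To prove Theorem~\ref{thm:main}, let $\alpha=\eps/5$. Run the algorithm of Theorem~\ref{thm:mean} with accuracy $\alpha$ and failure probability $\delta/2$, and clip its output to $[-1,1]$. The result $g$ satisfies $\|g-f\|_1\le\Delta:=(1+\gamma)2\eta+\alpha$. Since $\Delta\ge2\eta$, Lemma~\ref{lem:round} gives a randomized hypothesis $h$ with
\[
\error(h)-\opt\le\frac\Delta{1+\Delta}\le(1+\gamma)\frac{2\eta}{1+2\eta}+\alpha .
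\]
It can be evaluated in time $n^{O(\kappa)}$, which proves the last sentence of the theorem. Applying Lemma~\ref{lem:tree} to $h$ with failure probability $\delta/2$ adds at most $4\alpha$ to the error and gives the required tree. \qed

\medskip
The value of $\eta$ is used only in Lemma~\ref{lem:round}. If it is unknown, taking $\gamma=\eps$ and $h=\sign(g)$ still gives a tree with error $\opt+2\eta+O(\eps)$.

\section{Lower bounds: proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Let $\pi$ be a uniformly random signed permutation of the coordinates, and write $F^\pi=F\circ\pi$. This operation preserves tree size and all norms.

\begin{fact}[A random relabeling is uncorrelated with any fixed function]\label{fact:hide}
Let $F,\psi:\cube\to[-1,1]$. If all Fourier weight of $F$ lies in degrees between $k$ and $n-k$, then $\E_\pi\ip\psi{F^\pi}^2\le1/\binom nk$. In particular, if $k\ge1$, then $|\ip\psi{F^\pi}|<10/\sqrt n$ with probability at least $0.99$.
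\end{fact}

\begin{proof}
The random signs give $\E[\widehat{F^\pi}(A)\widehat{F^\pi}(A')]=0$ for $A\ne A'$. The random permutation gives $\E[\widehat{F^\pi}(A)^2]\le1/\binom nk$ for every $A$. Now use $\sum_A\widehat\psi(A)^2\le1$, and then Markov's inequality.
\end{proof}

\subsection{The optimal error}

\begin{proposition}
Let $0<\eps<\eta<\frac12$, $s\ge16/\eps$, and $n,m\ge200/\eps^2$. For every learner that uses $m$ samples, there are a size-$s$ target and an adversary flipping at most $\eta m$ labels such that the learner's error exceeds $\opt+\frac{2\eta}{1+2\eta}-\eps$ with probability at least $0.98$.
\end{proposition}

\begin{proof}
Let $\theta=\frac{2\eta}{1+2\eta}$ and $r=\lceil\log(4/\eps)\rceil<n$. Choose a multiple $\beta$ of $2^{-r}$ in $[\theta-\frac\eps2,\theta-\frac\eps4]$, and a set $U$ of measure $\beta$ determined by $r$ coordinates. Let $f=-1$ on $U$, and let $f=a:=\beta/(1-\beta)\le1$ elsewhere. This is the mean function of a tree of size at most $2^{r+1}\le s$. It has $\E f=0$ and $\|f\|_1=2\beta$. The target is $f^\pi$.

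On the relabeled copy of $U$, flip each label independently with probability $(1+a)/2$. The labels then have mean $a$ everywhere, so the learner's output $h$ is independent of $\pi$. By Fact~\ref{fact:hide} and~\eqref{eq:excess}, with probability at least $0.99$ the excess error is greater than $\beta-5/\sqrt n\ge\theta-\eps$.

The overall flip rate is $\beta/(2(1-\beta))$. This function of $\beta$ equals $\eta$ at $\theta$ and has derivative at least $\frac12$, so the rate is at most $\eta-\eps/8$. By Hoeffding's inequality, the flips exceed the budget $\eta m$ with probability at most $0.01$. In that case the adversary leaves the sample alone. Averaging gives a fixed $\pi$ on which the learner fails with probability at least $0.98$.
\end{proof}

\subsection{The size of tree hypotheses}

From now on, $z_1,\dots,z_k$ denote the parities of $k$ disjoint blocks of $\ell$ variables each.

\begin{proposition}
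Let $\eps\le\frac1{10}$, $s\ge\eps^{-4}$, and $n\ge(\log s)/\eps^2$. There is a size-$s$ target for which every deterministic or stochastic DT with error at most $\opt+\eps$ has size $s^{\Omega(1/\eps^2)}$.
\end{proposition}

\begin{proof}
Let $k=\lfloor1/(40\eps^2)\rfloor$ and $\ell=\lfloor\log(s/k)\rfloor\ge\frac12\log s$. The target outputs $z_i$ for a uniformly random $i$. It has size $k2^\ell\le s$ and mean function $f=\frac1k\sum_iz_i$. By the sharp Khintchine inequality, $\|f\|_1\ge1/\sqrt{2k}$.

By fixing coins, it suffices to consider a deterministic tree $H$, say of size $S$. As $H$ makes its queries, the conditional expectation of $\sum_iz_i$ is a martingale. It moves by $\pm1$ when a block is completed and does not move otherwise. The expected depth of $H$ is the entropy of the leaf reached, which is at most $\log S$. So the expected number of completed blocks is at most $(\log S)/\ell$, and
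\[
\ip Hf\le\big\|\E[f\mid\text{leaf}]\big\|_2\le\frac1k\sqrt{\frac{\log S}{\ell}} .
\]
If $\log S\le k\ell/8$, then by~\eqref{eq:excess} the excess error is at least $1/(4\sqrt{2k})>\eps$.
\end{proof}

\subsection{Statistical query lower bounds}

A statistical query (SQ) algorithm~\cite{Kea98} asks for expectations of functions $\psi(x,y)\in[-1,1]$ and receives answers accurate to within a tolerance $\tau$. Here $x$ is uniform, and $y$ is $\bT(x)$ after flips of total probability at most $\eta$. If the algorithm makes $Q$ queries, we call $Q/\tau^2$ its {\sl complexity}. In this setting Theorem~\ref{thm:mean} needs no filter and only estimates Fourier coefficients, so it has an SQ implementation of complexity $n^{O(\kappa)}$.

\begin{proposition}\label{prop:sq}
Let $k$ be a sufficiently large integer, $s\ge k^8$, and $n\ge(k\log s)^{10}$. For a suitable $\eta$ in each case, solving either of the following tasks with probability $2/3$ requires SQ complexity $n^{\Omega(k\log s)}$.
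\begin{enumerate}
\item For odd $k$: estimating $\mu_{\bT}$ to $L_1$ error $(1+\gamma)2\eta+\eps$, with $\gamma=\frac1{2k}$ and some $\eps=\Theta(k^{-3/2})$.
\item For even $k$: achieving error $\opt+(1+\gamma)2\eta+\eps$, with $\gamma=\frac12k^{-3/2}$ and some $\eps=\Theta(k^{-4})$.
\end{enumerate}
\end{proposition}

Expressing $k$ in terms of $\gamma$ or $\eps$ gives the third part of Theorem~\ref{thm:lower}.

\begin{proof}
Let $\ell=\lfloor\frac14\log s\rfloor$ and $\chi=z_1\cdots z_k$. In each case we construct a mean function $f$ of a size-$s$ tree, a constant $a$, and a function $f':\cube\to[-1,1]$ such that
\begin{itemize}
\item $\|f-f'\|_1=2\eta$, and
\item all Fourier weight of $f'-a$ lies in degrees between $k\ell$ and $n-k\ell$.
\end{itemize}
The target is $f^\pi$. By the first property, flips of total probability $\eta$ can change the mean of the labels to $(f')^\pi$.

We then argue as for parities~\cite{BFJKMR94}. Fix the algorithm's coins, and run it with the exact answers for labels of constant mean $a$. The true answer to a query $\psi$ differs from this answer by $\ip{\psi_1}{(f'-a)^\pi}$, where $\psi_1(x)=\frac12(\psi(x,1)-\psi(x,-1))$. Suppose that
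\[
Q/\tau^2\le0.01\binom n{k\ell},
\]
where the right side is $n^{\Omega(k\log s)}$. By Fact~\ref{fact:hide}, Markov's inequality, and a union bound, all the answers are valid with probability at least $0.99$. It therefore suffices to show that any output chosen independently of $\pi$ fails with probability at least $0.99$.

\medskip\noindent{\sl Odd $k$.}
Let $f=\frac1k\sum_iz_i$ and $a=0$. The tree has size $k2^\ell\le s$. Averaging over $z_1$ shows that
\[
\|f\|_1=\ip{\sign f}{z_1}=\Pr[z_2+\dots+z_k=0]=|\ip{\sign f}\chi|=\Theta(k^{-1/2}),
\]
because $z_2\cdots z_k$ is constant on this event. Let $f'=\pm\chi/k$, with the sign chosen so that $\ip{\sign f}{f'}>0$. Since $|f|\ge|f'|$ everywhere,
\[
2\eta:=\|f-f'\|_1=\ip{\sign f}{f-f'}=(1-\tfrac1k)\|f\|_1 .
\]
With $\eps=\|f\|_1/(4k)$, the allowed error is at most $\|f\|_1-\eps$. Let $g$ be a fixed output, which we may clip to $[-1,1]$. Fact~\ref{fact:hide}, applied to $\sign f$, shows that with probability at least $0.99$,
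\[
\|f^\pi-g\|_1\ge\|f\|_1-\ip g{\sign f^\pi}>\|f\|_1-10/\sqrt n>\|f\|_1-\eps .
\]

\medskip\noindent{\sl Even $k$.}
The variable $Z=\frac12\sum_iz_i$ is an integer. Define
\[
\phi=\frac{2Z^2-1}{k^2},\qquad\omega=\frac{(-1)^Z}{k^2}=\pm\frac{\chi}{k^2}.
\]
Although $\phi$ is negative at $Z=0$, we have $\phi+\omega\ge0$ everywhere. Moreover,
\[
\E\phi=\frac{k/2-1}{k^2}\le\frac1{2k},\qquad
\E\phi_-=\frac{\Pr[Z=0]}{k^2}\ge\frac1{k^2\sqrt{2k}}\ge\sqrt2\,k^{-3/2}\,\E\phi .
\]
Let $U$ be a subcube fixing $r$ further variables, with measure $\beta=2^{-r}\in(\frac18k^{-3/2},\frac14k^{-3/2}]$. Set
\[
a=\beta\,\E\phi,\qquad f=a-\mathbf 1_U\,\phi,\qquad f'=a+\mathbf 1_U\,\omega .
\]

The following tree has mean function $f$. First test membership in $U$. Outside $U$, output a coin of mean $a$. Inside $U$, with probability $\frac12$ output $-z_iz_j$ for independent uniform $i,j\in[k]$, and otherwise output a coin of mean $2(a+k^{-2})$. Its size is at most $k^24^\ell+2r+2\le s$.

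Since $\phi+\omega\ge0$ and $\E\omega=0$, we have $2\eta:=\|f-f'\|_1=a=\Theta(k^{-5/2})$. Since $\E f=0$,
\[
\tfrac12\|f\|_1=\E f_-=\beta\,\E(\phi-a)_+\ge\beta\,(\E\phi+\E\phi_--a)\ge a\big(1+\sqrt2\,k^{-3/2}-\beta\big)\ge(1+2\gamma)\,2\eta .
\]
Let $\eps=\gamma\eta=\Theta(k^{-4})$. By Fact~\ref{fact:hide} and~\eqref{eq:excess}, with probability at least $0.99$ a fixed hypothesis has excess error greater than
\[
(1+2\gamma)\,2\eta-5/\sqrt n=(1+\gamma)\,2\eta+2\eps-5/\sqrt n>(1+\gamma)\,2\eta+\eps.\qedhere
\]
\end{proof}

\end{document}
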